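# Optimal Worst-Case Decay Rate of an Unstable Reaction-Diffusion PDE With Input Delay and Dynamic Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an unstable reaction-diffusion PDE with known coefficient and known input delay $D>0$ can be stabilized through a zooming state quantizer of which only the range $M$, the error bound $\Delta$ and the dead zone $\hat M$ are known. For every $\Delta<M$ we design a globally stabilizing switched feedback under which the state norm is at most a constant times the initial norm times
$$\exp\Big(-\big(\tfrac{3\pi}{2D}\big)^{2/3}\,t(\ln t)^{2/3}+O\big(t(\ln t)^{1/3}\big)\Big).$$
If $\Delta>2\hat M$, this rate is optimal, including its leading constant: no causal controller with at most exponentially growing inputs does better in the worst case over quantizers and bounded initial data. The upper bound persists when the input is also quantized, provided two output levels of the input quantizer are known.

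## I. Introduction

Reaction-diffusion equations describe heat conduction with sources, chemical kinetics and the spread of populations. When a digital device regulates such a process, commands reach the boundary late and the state is reported with limited accuracy. Delay alone does not limit the eventual speed of convergence, since an exactly known state can be steered to zero in any time exceeding the delay [1], [2]. This paper finds the speed that remains possible when the state is also quantized.

Input delay in reaction-diffusion equations is compensated by backstepping in [3] and by modal prediction in [4]. Zooming quantizers go back to [5], [6], and a recent finite-dimensional design is given in [7]. For parabolic equations, static quantization is studied in [8]. Wakaiki [9] obtains exponential convergence for infinite-dimensional systems with sufficiently fine zooming quantizers, given a bound on the initial state.

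The closest work is that of Koudohode and Bekiaris-Liberis [10], which builds on their design for ODEs [11] and whose plant and quantizer model we adopt. Their main theorem asserts global stabilization under a small-gain condition that forces $\Delta/M<e^{-D}/2$. Its decay is exponential with a rate below $\pi^2$, and its bound involves the initial norm to a power larger than two.

We improve that theorem as follows.

- Theorem 1 gives superexponential decay and a bound linear in the initial norm, for every $\Delta<M$. It needs no regularity of the quantizer and uses one bit of each sampled measurement.
- Theorem 2 gives the matching worst-case lower bound when $\Delta>2\hat M$. It covers all causal controllers with at most exponentially growing inputs, including those that read the whole quantized state continuously. It already holds within the static Lipschitz quantizers of [10].
- Theorem 3 treats state and input quantization simultaneously, when two input levels are known.

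The rate comes from a counting argument. To sustain a decay rate $\sigma$, the controller must distinguish about $\exp(\frac{2D}{3\pi}\sigma^{3/2})$ candidate states per delay interval. It can check a candidate by cancelling it with the input and observing whether the state becomes small. These checks are planned one delay in advance, and near time $t$ the cost of fast control permits about $t$ of them. Equating the two numbers gives $\sigma=(\frac{3\pi}{2D}\ln t)^{2/3}$.

Several ingredients are borrowed. Using the input to extract information from a quantizer is an idea of Delchamps [12]; see [13] for one-bit proximity measurements. The spectral sum $R(\sigma)$ below is the one appearing in data-rate theorems [14]. The lower bound uses nested boxes as in Schmidt's game [15], a potential of Erdős–Selfridge type [16], and the dimension count from Whitney's embedding theorem.

Section II presents the model and the controller. Sections III and IV prove the upper and lower bounds. Section V adds input quantization, and Section VI concludes.

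*Notation:* For $X=(u,v)\in L^2(0,1)\times L^\infty(0,1)$ we put $\|X\|=\|u\|_2+\|v\|_\infty$. Let $\phi_n(x)=\sqrt2\sin(n\pi x)$ and $y_n=\langle y,\phi_n\rangle$. We identify $H_N=\operatorname{span}\{\phi_1,\dots,\phi_N\}$ with $\mathbb R^N$ and write $|B|$ for the volume of $B\subset H_N$. We set
$$c_*=\Big(\frac{3\pi}{2D}\Big)^{2/3},\qquad L(t)=\ln(e+t).$$
Constants $C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $\lambda,D,M,\Delta,\hat M$, and in Section IV also on the growth constant $A$.

## II. Problem Formulation and Control Design

### A. The Reaction-Diffusion PDE With Input Delay

Let $\lambda>\pi^2$ and $D>0$. The plant is
$$
\begin{aligned}
&u_t=u_{xx}+\lambda u,\qquad u(t,0)=0,\quad u(t,1)=v(t,0),\\
&v_t=\tfrac1D v_x,\qquad v(t,1)=U(t),
\end{aligned}\tag{1}
$$
for $x\in(0,1)$, with initial state $X_0=(u_0,v_0)\in L^2\times L^\infty$. The boundary value $f(t)=v(t,0)$ equals $v_0(t/D)$ for $t<D$ and $U(t-D)$ afterwards. Also, $\|v(t)\|_\infty$ is the essential supremum of $|f|$ on $[t,t+D]$.

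Put $\lambda_n=\lambda-n^2\pi^2$ and $b_n=(-1)^{n+1}\sqrt2\,n\pi$. The modes obey $\dot u_n=\lambda_nu_n+b_nf$, that is,
$$u(t)=S(t-s)u(s)+\int_s^t g(t-\theta)f(\theta)\,d\theta,\tag{2}$$
where $S(t)y=\sum e^{\lambda_nt}y_n\phi_n$ and $g(t)=\sum b_ne^{\lambda_nt}\phi_n$. We have $\|S(t)\|\le e^{\lambda t}$, and Parseval's identity gives
$$\|g(t)\|_2\le Ct^{-3/4},\qquad \|g'(t)\|_2\le Ct^{-7/4},\qquad 0<t\le1.\tag{3}$$
Thus (2) defines the solution $u\in C([0,\infty);L^2)$ for every locally bounded measurable $f$.

For $\sigma\ge1$ define
$$N(\sigma)=\#\{n:\sigma+\lambda_n>0\},\qquad R(\sigma)=\sum_{n\le N(\sigma)}(\sigma+\lambda_n).$$

**Lemma 1.**

(a) If $|f|\le A$ on $[s,t]$, then $W=u(t)-S(t-s)u(s)$ satisfies
$$|W(x)|\le Ae^{\lambda(t-s)}\exp\Big(-\frac{(1-x)^2}{4(t-s)}\Big).$$
In particular, $\|u(t)\|_2\le e^{\lambda(t-s)}(\|u(s)\|_2+A)$.

(b) There is $C_0$ such that, for all $\tau\in(0,1]$ and $y\in L^2$, some boundary input $F_\tau y\in C([0,\tau])$ steers $y$ to $0$ in time $\tau$ and satisfies $\|F_\tau y\|_\infty\le e^{C_0/\tau}\|y\|_2$.

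(c) $N(\sigma)=O(\sqrt\sigma)$ and $DR(\sigma)=(\sigma/c_*)^{3/2}+O(\sigma)$.

*Proof.* (a) After multiplication by $e^{-\lambda(t-s)}$, the function $W$ solves the heat equation with zero initial data. Its boundary value is $0$ at $x=0$ and has modulus at most $A$ at $x=1$. Compare it with $\pm A\operatorname{erfc}\big((1-x)/(2\sqrt{t-s})\big)$ and use $\operatorname{erfc}z\le e^{-z^2}$. Nonsmooth $f$ are handled by approximation in (2).

(b) We use the following result of Seidman [1], in the form of [2, Theorem 2.2]. For the heat equation on $(0,1)$ with Dirichlet control at one end, every $y\in L^2$ can be steered to $0$ in any time $\tau\le1$ by a control of $L^2$ norm at most $Ce^{C/\tau}\|y\|_2$. Multiplication by $e^{\lambda t}$ transfers this result to (2).

An input $f$ steers $y$ to $0$ exactly when $\int e^{-\lambda_n\theta}f(\theta)d\theta=-y_n/b_n$ for all $n$. Let $\chi=\frac2\tau\mathbf 1_{[0,\tau/2]}$ and $m_n=\int e^{-\lambda_n\theta}\chi(\theta)d\theta\ge e^{-\lambda}$. Let $f$ be the control of least $L^2$ norm that steers $\sum(y_n/m_n)\phi_n$ to $0$ in time $\tau/2$. Then $F_\tau y=f*\chi$ is continuous, is supported in $[0,\tau]$, and has the required moments. It is bounded by $\sqrt{2/\tau}\,\|f\|_{L^2}$.

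(c) We have $N(\sigma)\le\sqrt{\sigma+\lambda}/\pi$. The sum $R(\sigma)$ differs by at most $\sigma+\lambda$ from $\int_0^\infty(\sigma+\lambda-\pi^2z^2)_+dz=\frac2{3\pi}(\sigma+\lambda)^{3/2}$. ∎

### B. Properties of the Quantizer

The controller chooses a zoom $\mu(t)>0$ and receives $\big(\mu q_1(u/\mu),\,\mu q_2(v/\mu)\big)$. Here $q_1:L^2\to L^2$, and $q_2:\mathbb R\to\mathbb R$ is a Borel map acting pointwise. Fix $0<\Delta<M$ and $0<\hat M<M$. We call $q=(q_1,q_2)$ *admissible* if it has the three properties used in [10]:

- **P1:** $\|X\|\le M$ implies $\|q(X)-X\|\le\Delta$.
- **P2:** $\|X\|>M$ implies $\|q(X)\|>M-\Delta$.
- **P3:** $\|X\|\le\hat M$ implies $q(X)=0$.

As in [10], the controller is built from the constants and does not use the map $q$.

We say that the *test* at time $t$ is *passed* if $\|q_1(u(t)/\mu(t))\|_2\le M-\Delta$. Put $a=\max\{\hat M,M-2\Delta\}$. Applying P1–P3 with $v=0$ gives
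$$\|u(t)\|_2\le a\mu(t)\ \Longrightarrow\ \text{the test is passed}\ \Longrightarrow\ \|u(t)\|_2\le M\mu(t).\tag{4}$$
Our controller uses only the outcomes of such tests.

### C. Switched Feedback Law Using Quantized Measurements

**Grids.** For $\sigma\ge1$ and $N=N(\sigma)$ let
$$G_\sigma=\big\{p\in H_N:\ \|p\|_2\le1,\ \ p_n\in N^{-1/2}e^{-D(\sigma+\lambda_n)}\mathbb Z\ \text{ for } n\le N\big\},$$
and let $V(\sigma)=\#G_\sigma$. Given $\|y\|_2\le1$, round its first $N$ coefficients toward zero and discard the others. Since $\lambda_n\le-\sigma$ for $n>N$, this yields $p\in G_\sigma$ with
$$\|S(D)(y-p)\|_2\le\sqrt2\,e^{-D\sigma}.\tag{5}$$
Counting coordinatewise gives $V(\sigma)\le(3\sqrt N)^Ne^{DR(\sigma)}$. By Lemma 1(c), there is $C_1$ with
$$\ln\big(\sigma V(\sigma)\big)\le(\sigma/c_*)^{3/2}+C_1\sigma.\tag{6}$$

**Parameters.** For $k\ge0$, let $\sigma_k$ be the largest integer $\sigma\ge1$ with $\sigma V(\sigma)\le k+V(1)$. Set
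$$V_k=V(\sigma_k),\quad h_k=\frac{\min\{1,D\}}{\sigma_k},\quad \tau_k=\frac{h_k}{V_k},\quad \varepsilon_k=e^{-D\sigma_k},\quad \kappa=\frac{5e^{2\lambda}M}{a}.$$
The switching times are $s_0=D+1$ and $s_{k+1}=s_k+D+h_k$.

**Open-loop phase.** Set $U=0$ on $[0,s_0)$. Perform tests at the times $D+1-2^{-j}$, $j=0,1,\dots$, starting with $\mu=1$.

- If the first test fails, double $\mu$ after each test until one is passed.
- If the first test is passed, halve $\mu$ after each test until one fails.

When the search stops, a test has been passed with some zoom $\mu^\circ$ and another has failed with zoom $\mu^\circ/2$. Set $\hat u_0=0$ and $r_0=e^\lambda M\mu^\circ$. If the search never stops, set $U=0$ and $\mu=1$ for all $t\ge s_0$.

**Round $k$.** At time $s_k$ the controller holds an estimate $\hat u_k$ and a radius $r_k$. List $G_{\sigma_k}=\{p^1,\dots,p^{V_k}\}$ with $p^{V_k}=0$. Put $y^0=0$ and $y^i=\hat u_k+r_kp^i$ for $i\ge1$. For $1\le i\le V_k$ and $0\le\theta<\tau_k$, apply
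$$U\big(s_k+(i-1)\tau_k+\theta\big)=F_{\tau_k}\Big[S\big(D+(i-1)\tau_k\big)(y^i-y^{i-1})\Big](\theta).\tag{7}$$
Set $U=0$ on $[s_k+h_k,s_{k+1})$. On $(s_k,s_{k+1}]$ use the zoom
$$\mu_k=3e^\lambda\varepsilon_kr_k/a,\tag{8}$$
and perform tests at the times $\theta_i=s_k+D+i\tau_k$, $1\le i\le V_k$. If $i_*$ is the first index whose test is passed, update
$$\hat u_{k+1}=r_kS(D+h_k)p^{i_*},\qquad r_{k+1}=\kappa\varepsilon_kr_k.\tag{9}$$

By Lemma 1(b), the input (7) is bounded by
$$A_k=e^{C_0/\tau_k+\lambda(D+1)}\big(\|\hat u_k\|_2+2r_k\big).$$

## III. Stability of the Switched Controller Under State Quantization

**Theorem 1.** *Let $\lambda>\pi^2$, $D>0$ and $\Delta<M$. There is a constant $C$ such that, for every admissible quantizer and every $X_0\in L^2\times L^\infty$, the plant (1) with the controller of Section II-C has a unique solution, and*
$$\|X(t)\|\le C\|X_0\|\exp\Big(-c_*\,tL(t)^{2/3}+C\,tL(t)^{1/3}\Big),\qquad t\ge0.\tag{10}$$

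The input of each round is fixed when the round begins. Existence and uniqueness therefore follow from (2), once we know that $i_*$ exists. Every bounded interval contains finitely many tests, except possibly when $u(s_0)=0$.

The next two lemmas treat the open-loop phase and a single round.

**Lemma 2.** On $[0,s_0]$ we have $\|X(t)\|\le C\|X_0\|$. If the search stops, then $\|u(s_0)\|_2\le r_0\le C\|X_0\|$. Otherwise $X(t)=0$ for $t\ge s_0$.

*Proof.* On $[0,s_0]$ we have $\|v(t)\|_\infty\le\|v_0\|_\infty$, and Lemma 1(a) gives $\|u(t)\|_2\le e^{\lambda(D+1)}\|X_0\|$. Moreover $f=0$ on $[D,s_0]$.

Suppose the search stops. By (4), the passed test gives $\|u(s_0)\|_2\le e^\lambda M\mu^\circ=r_0$. The failed test gives $a\mu^\circ/2<e^{\lambda(D+1)}\|X_0\|$, so $r_0\le C\|X_0\|$.

Doubling always stops, because $u$ is bounded. If halving never stops, then (4) and continuity give $u(s_0)=0$. Since $U\equiv0$ in this case, the state remains zero. ∎

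The following lemma allows a small actuation error, which is needed in Section V. The input (7) is the case $\beta=1$, $d=0$.

**Lemma 3.** Suppose that $\|u(s_k)-\hat u_k\|_2\le r_k$ and $U=0$ on $[s_k-D,s_k)$. Suppose that the input applied in round $k$ vanishes outside $[s_k,s_k+h_k)$ and is bounded by $\beta A_k$, where $\beta\ge1$. Suppose also that the resulting $u(t)$ differs from the one produced by (7) by $d(t)$, with $\|d(t)\|_2\le\varepsilon_kr_k$ on $[s_k,s_{k+1}]$.

Then some test is passed, $\|u(s_{k+1})-\hat u_{k+1}\|_2\le r_{k+1}$, and
$$\|X(t)\|\le\beta e^{C(k+1)}\big(\|\hat u_k\|_2+r_k\big),\qquad s_k\le t\le s_{k+1}.\tag{11}$$

*Proof.* Put $\theta_0=s_k+D$. We claim that
$$u(\theta_i)=S(\theta_i-s_k)\big(u(s_k)-y^i\big)+d(\theta_i),\qquad 0\le i\le V_k.\tag{12}$$
It suffices to prove this for the input (7), where $d=0$. It holds for $i=0$ because $f=0$ on $[s_k,\theta_0)$. If it holds for $i-1$, then
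$$u(\theta_{i-1})=S(\theta_{i-1}-s_k)(u(s_k)-y^i)+S(\theta_{i-1}-s_k)(y^i-y^{i-1}).$$
The boundary input on $[\theta_{i-1},\theta_i]$ steers the second term to zero, while the first evolves freely. This proves (12).

Apply (5) to $(u(s_k)-\hat u_k)/r_k$. It gives an index $i\ge1$ with $\|S(D)(u(s_k)-y^i)\|_2\le\sqrt2\varepsilon_kr_k$. Since $h_k\le1$,
$$\|u(\theta_i)\|_2\le(\sqrt2e^\lambda+1)\varepsilon_kr_k\le a\mu_k.$$
By (4) this test is passed, so $i_*$ exists.

Again by (4) and (12),
$$\|S(\theta_{i_*}-s_k)(u(s_k)-y^{i_*})\|_2\le M\mu_k+\varepsilon_kr_k.$$
Now take $i=V_k$ in (12), where $\theta_{V_k}=s_{k+1}$ and $y^{V_k}=\hat u_k$. Together with (9), this gives
$$u(s_{k+1})-\hat u_{k+1}=S(D+h_k)\big(u(s_k)-y^{i_*}\big)+d(s_{k+1}).$$
The norm of the right side is at most $e^\lambda(M\mu_k+\varepsilon_kr_k)+\varepsilon_kr_k\le\kappa\varepsilon_kr_k$.

Finally, during the round we have $\|v(t)\|_\infty\le\beta A_k$ and, by Lemma 1(a),
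$$\|u(t)\|_2\le e^{\lambda(D+1)}\big(\|\hat u_k\|_2+r_k+\beta A_k\big).$$
The definition of $\sigma_k$ gives $1/\tau_k\le C(k+1)$, and (11) follows. ∎

*Proof of Theorem 1.* By Lemma 2 we may assume that the search stops and that $t\ge s_0$. Each round ends with zero input for a time $D$, so Lemma 3 applies to all rounds by induction. For $k\ge1$, (9) gives $\|\hat u_k\|_2+r_k\le Cr_{k-1}$. Hence
$$\|X(t)\|\le\|X_0\|\exp\Big(C(k+1)-D\sum_{j\le k-2}\sigma_j\Big),\qquad s_k\le t\le s_{k+1}.\tag{13}$$
This proves (10) on any fixed number of initial rounds, so let $k$ be large.

Take $\sigma=\lfloor c_*(\ln k)^{2/3}-C_1c_*^2(\ln k)^{1/3}\rfloor$. Using $(1-z)^{3/2}\le1-z$ on $[0,1]$, we obtain
$$(\sigma/c_*)^{3/2}\le\ln k-C_1c_*(\ln k)^{2/3}\le\ln k-C_1\sigma.$$
By (6), $\sigma V(\sigma)\le k$. Therefore
$$\sigma_k\ge c_*(\ln k)^{2/3}-C(\ln k)^{1/3}.\tag{14}$$
Summing (14) over $k/\ln k\le j\le k-2$ gives
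$$\sum_{j\le k-2}\sigma_j\ge c_*k(\ln k)^{2/3}-Ck(\ln k)^{1/3}.$$
Splitting the sum at $\sqrt k$, we also get $\sum_{j\le k}h_j\le Ck(\ln k)^{-2/3}$ from (14). Thus, for $t\in[s_k,s_{k+1}]$,
$$kD\le t\le kD+Ck(\ln k)^{-2/3},\qquad \ln k=L(t)+O(1).$$
Substituting these estimates in (13) gives (10). ∎

**Remark 1.** Round $k$ uses at most $k+V(1)$ tests. One can instead freeze $\sigma_k\equiv\sigma$, so that all rounds have the same length and the same number of tests. The same proof then gives exponential decay at the rate $(D\sigma-\ln\kappa)/(D+h_0)$, which is arbitrarily large for large $\sigma$.

## IV. Optimality of the Decay Rate

A *controller* assigns to each pair $(q,X_0)$ a zoom $\mu:[0,\infty)\to(0,\infty)$ and a locally bounded measurable input $U$. We call it *causal* if it has the following property. Let $(\mu,U)$ be assigned to $(q,X_0)$, and suppose that another pair $(q',X_0')$, driven by the same $(\mu,U)$, yields the same measurements on $[0,t]$. Then the signals assigned to $(q',X_0')$ equal $(\mu,U)$ on $[0,t]$.

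This includes every deterministic feedback of present and past measurements that has unique closed-loop solutions. Memory, zoom speed and measurement rate are unrestricted.

**Theorem 2.** *Let $\lambda>\pi^2$, $D>0$ and $2\hat M<\Delta<M$. Consider a causal controller for which $|U(t)|\le e^{A(1+t)}$ for almost all $t$, with a fixed $A>0$, whenever $q$ is admissible and globally Lipschitz and $\|X_0\|\le1$. There is a constant $C$ such that, for every sufficiently large $T$, some admissible globally Lipschitz quantizer and some $X_0=(u_0,0)$ with $\|u_0\|_2\le1$ give*
$$\|u(T)\|_2\ge\exp\Big(-c_*T(\ln T)^{2/3}-CT(\ln T)^{1/3}\Big).\tag{15}$$

The quantizer and the initial state may depend on the controller and on $T$.

The assumption $\Delta>2\hat M$ excludes only a borderline case. Indeed, take $\|u\|_2=\|v\|_\infty=\min\{\hat M,M/2\}$. Applying P3 to each component separately gives $q(u,v)=0$. Then P1 and $\Delta<M$ force $\Delta\ge2\hat M$.

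**Corollary 1.** *Let $2\hat M<\Delta<M$. For a causal controller, let $E(t)$ be the supremum of $\|X(t)\|$ over all admissible quantizers and all $\|X_0\|\le1$. If $E$ is bounded, then*
$$\liminf_{t\to\infty}\frac{\ln E(t)}{t(\ln t)^{2/3}}\ge-c_*.$$
*In particular, such a controller has no uniform finite settling time. The controller of Section II-C satisfies $\ln E(t)=-c_*t(\ln t)^{2/3}+O(t(\ln t)^{1/3})$.*

The corollary follows from Theorems 1 and 2, because a bound on $\|v(t)\|_\infty$ for all $t$ also bounds $U$.

To prove Theorem 2, we show that small relative changes of a trajectory can be hidden by a static quantizer (Lemma 4). We then show that a prescribed input can make only a small fraction of initial states nearly vanish (Lemma 5).

Write $u_f(t;y)$ for the solution of (2) with $u(0)=y$. Put
$$\eta=\frac{\Delta-2\hat M}{M+\hat M}\in(0,1),\qquad\vartheta=(1+\eta)\hat M.$$
Define the Lipschitz maps $Q(p)=(1-\vartheta/\|p\|_2)_+\,p$, with $Q(0)=0$, and $Q_2(z)=\operatorname{sign}(z)(|z|-\hat M)_+$.

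**Lemma 4.** The pair $(Q,Q_2)$ is admissible. Moreover, let $N\ge6$, $t'>0$ and $f\in L^\infty(0,t')$. Almost every $y\in H_N$ has the following property. For each Lipschitz $\zeta:[0,t']\to H_N$ with $\|\zeta(t)\|_2\le\eta\|u_f(t;y)\|_2$, there is a globally Lipschitz $q_1$ such that $(q_1,Q_2)$ is admissible and
$$q_1\big(c\,u_f(t;y)\big)=Q\big(c\,(u_f(t;y)+\zeta(t))\big),\qquad c>0,\quad 0\le t\le t'.\tag{16}$$

*Proof. Step 1: admissibility.* Let $\psi:L^2\to L^2$ be Lipschitz with $\|\psi(p)\|_2\le\eta\|p\|_2$, and put $q_1(p)=Q(p+\psi(p))$. We check that $q=(q_1,Q_2)$ is admissible.

P3 follows from the choice of $\vartheta$. If $\|X\|\le M$, the error is at most $\eta M+\vartheta+\hat M=\Delta$, which is P1. If $\|X\|>M$, then
$$\|q(X)\|\ge(1-\eta)\|X\|-\vartheta-\hat M>M-\Delta,$$
which is P2. The choice $\psi=0$ gives $(Q,Q_2)$.

*Step 2: generic trajectories.* Let $Z(t)$ be the projection of $u_f(t;y)$ onto $H_N$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $b=(b_1,\dots,b_N)$. Then $\dot Z=\Lambda Z+bf$ and $Z(t)=e^{\Lambda t}y+Z_0(t)$, where $Z_0$ is Lipschitz and independent of $y$. We claim that for almost every $y$ there is $C_y$ with
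$$|t-s|+1-c\le C_y\|Z(t)-cZ(s)\|_2,\qquad s,t\in[0,t'],\quad c\in[0,1].\tag{17}$$

Suppose (17) fails for $y$. Then there are triples $(s^m,t^m,c^m)\to(s,t,c)$ such that $d_m=|t^m-s^m|+1-c^m>0$ and $Z(t^m)-c^mZ(s^m)=o(d_m)$.

If $(s,c)\ne(t,1)$, then $Z(t)=cZ(s)$, that is,
$$(e^{\Lambda t}-ce^{\Lambda s})\,y=cZ_0(s)-Z_0(t).\tag{18}$$
If $(s,c)=(t,1)$, write
$$Z(t^m)-c^mZ(s^m)=(1-c^m)Z(s^m)+\int_{s^m}^{t^m}(\Lambda Z+bf)\,d\theta.$$
Divide by $d_m$ and pass to a subsequence. Since $f$ is bounded, we obtain real numbers $\omega_1,\omega_2,\omega_3$ with $|\omega_1|+|\omega_2|=1$ and
$$(\omega_1I+\omega_2\Lambda)e^{\Lambda t}y=-(\omega_1I+\omega_2\Lambda)Z_0(t)-\omega_3b.\tag{19}$$

In both (18) and (19), the matrix multiplying $y$ is diagonal. At most one diagonal entry vanishes, because the $\lambda_n$ are distinct. The matrix and the right side are locally Lipschitz in at most four real parameters.

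Fix $n_0$, and consider the parameters for which all diagonal entries with $n\ne n_0$ are nonzero. There the equation gives $y$ as a locally Lipschitz function of those parameters and of $y_{n_0}$. The exceptional $y$ therefore lie in countably many Lipschitz images of subsets of $\mathbb R^5$. These have volume zero since $N\ge6$, and the claim follows.

*Step 3: construction.* Let $y$ satisfy (17). On the cone over the trajectory, define $\psi_0(c\,u_f(t;y))=c\,\zeta(t)$ for $c>0$. For $0<c'\le c$, (17) gives
$$
\begin{aligned}
\|c\zeta(t)-c'\zeta(s)\|_2&\le C_\zeta\,c\,\big(|t-s|+1-c'/c\big)\\
&\le C_\zeta C_y\|c\,u_f(t;y)-c'u_f(s;y)\|_2,
\end{aligned}
$$
with $C_\zeta$ depending on $\zeta$. Hence $\psi_0$ is well defined and Lipschitz.

Extend each of its $N$ coordinates to a Lipschitz function on $L^2$ by McShane's formula. Let $\psi(p)$ be the projection of $\psi_0(p)$ onto the closed ball of radius $\eta\|p\|_2$ about zero. This projection is 1-Lipschitz in the point and in the radius, so $\psi$ is Lipschitz. It equals $\psi_0$ on the cone. Step 1 now gives the required $q_1$. ∎

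We next introduce nested boxes of initial states. Fix $T\ge1$ and $\sigma>1$ with $N=N(\sigma)\ge6$, and set
$$K=\lceil\sqrt\sigma\rceil,\qquad h=D/K,\qquad t_k=kh,\qquad \alpha_n=\sigma+\lambda_n,$$
$$r(t)=\tfrac12e^{-\sigma t},\qquad \rho=\frac{\eta\,e^{-(\sigma+\lambda)h}}{2\sqrt N},\qquad l_{n,k}=\rho\,2^{-\lceil\alpha_nt_k/\ln2\rceil}.$$
A *box of level $k$* is a set
$$\tfrac12\phi_1+\prod_{n\le N}\big[m_nl_{n,k},(m_n+1)l_{n,k}\big)\subset H_N,\qquad m_n\in\mathbb Z.$$
Each box of level $k$ is partitioned into finitely many congruent boxes of level $k+1$. The side lengths satisfy
$$\tfrac12\rho e^{-\alpha_nt_k}<l_{n,k}\le\rho e^{-\alpha_nt_k}.\tag{20}$$
Since $0<\alpha_n\le\sigma+\lambda$, any $y,y'$ in the closure of one box of level $k$ satisfy
$$\|S(t)(y-y')\|_2\le\eta\,r(t)\,e^{(\sigma+\lambda)(t-t_{k+1})},\qquad t\ge t_k.\tag{21}$$

Given $f$, let $O_j$ be the union of the boxes of level $j$ that contain a point $y$ with $\|u_f(t;y)\|_2<r(t)$ for some $t\in[t_j,t_{j+1}]$. This set depends only on $f|_{[0,t_{j+1}]}$.

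**Lemma 5.** Let $B$ be a box of level $k$, let $j=k+K-1$, and assume $t_{j+1}\le T+2D$. If $|f|\le e^{A(1+T+D)}$ on $[0,t_{j+1}]$, then
$$\frac{|O_j\cap B|}{|B|}\le T\exp\big(-DR(\sigma)+C\sigma\big).\tag{22}$$

*Proof.* Put
$$\Gamma=e^{(\sigma+\lambda)D},\qquad\delta=\Gamma^{-4}/100,\qquad\tau=\delta^2/(C_2\sigma T).$$
Choose $C_2$, depending only on $A,\lambda,D$, so large that
$$\sqrt2\,e^{A(1+T+D)+\lambda D}e^{-\delta^2/(4\tau)}\le\tfrac12r(T+2D).\tag{23}$$
Cover $[t_j,t_{j+1}]$ by $\lceil h/\tau\rceil\le Te^{C\sigma}$ closed subintervals $J$ of length at most $\tau$.

Fix $J$. Consider the compact set of times $t\in J$ at which $\|u_f(t;y)\|_2\le r(t)$ for some $y\in\overline B$. If it is empty, $J$ contributes nothing to $O_j\cap B$. Otherwise let $s$ be its least element. By (21),
$$\|u_f(s;y)\|_2\le(1+\Gamma)r(s)\qquad\text{for all }y\in B.$$

Now let $y\in B$ and $t\in J$ satisfy $\|u_f(t;y)\|_2<r(t)$. Then $t\ge s$, and $W=u_f(t;y)-S(t-s)u_f(s;y)$ obeys
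$$\|W\|_2\le r(t)\big(1+e^{(\sigma+\lambda)(t-s)}(1+\Gamma)\big)\le3\Gamma^2r(t).$$
To estimate the Fourier coefficients of $W$, use Cauchy–Schwarz on $(1-\delta,1)$. On $(0,1-\delta)$ use Lemma 1(a) and (23). This gives
$$|\langle W,\phi_n\rangle|\le\sqrt{2\delta}\,\|W\|_2+\tfrac12r(t)\le r(t).$$
Hence $e^{\lambda_n(t-s)}|\langle u_f(s;y),\phi_n\rangle|\le2r(t)$. For $n\le N$ we have $\lambda_n>-\sigma$, and therefore
$$\big|e^{\lambda_ns}y_n+\langle u_f(s;0),\phi_n\rangle\big|\le e^{-\sigma s}.$$

Thus $y_n$ lies in an interval of length at most $2e^{-\alpha_nt_j}$ that is the same for all such pairs $(y,t)\in B\times J$. The boxes of level $j$ containing these points $y$ lie in a single rectangle with sides $4e^{-\alpha_nt_j}$. By (20), its volume divided by $|B|$ is at most
$$(8/\rho)^Ne^{-(D-h)R(\sigma)}.$$
By Lemma 1(c) and $h\le D/\sqrt\sigma$, both $N\ln(8/\rho)$ and $hR(\sigma)$ are $O(\sigma)$. Summing over $J$ proves (22). ∎

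*Proof of Theorem 2.* Take $\sigma=c_*(\ln T)^{2/3}+C_3(\ln T)^{1/3}$. Then
$$(\sigma/c_*)^{3/2}\ge\ln T+(C_3/c_*)(\ln T)^{2/3}.$$
For large $T$ we also have $\sigma\le2c_*(\ln T)^{2/3}$ and $N\ge6$. By Lemma 1(c), we can fix $C_3$ so that the right side of (22) is at most $2^{-K-1}$ for all large $T$.

For $k=0,\dots,\lceil T/h\rceil$, we construct nested boxes $B_k$ of level $k$, points $y^k\in B_k$, and admissible Lipschitz quantizers $q^k=(q_1^k,Q_2)$. Let $(\mu^k,U^k)$ be the signals assigned to $q^k$ and the initial state $(y^k,0)$, and let $f^k$ be the resulting boundary input. Let $\xi$ be the piecewise linear path with $\xi(t_j)=y^j$.

At stage $k$, the sets $O_j$ with $j\le k+K-1$ are computed from $f^k$. We maintain three properties:

1. $q_1^k\big(c\,u_{f^k}(t;y^k)\big)=Q\big(c\,u_{f^k}(t;\xi(t))\big)$ for $c>0$ and $t\le t_k$.
2. $B_k\cap O_j=\emptyset$ for $j<k$.
3. $\displaystyle\Psi_k:=\sum_{j=k}^{k+K-1}2^{j-k}\frac{|O_j\cap B_k|}{|B_k|}\le\frac12$.

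The box $B_k$ is either contained in $O_k$ or disjoint from it, and property 3 excludes containment. So properties 2 and 3 imply
$$\|u_{f^k}(t;y)\|_2\ge r(t),\qquad y\in B_k,\quad0\le t\le t_{k+1}.\tag{24}$$

*Initial stage.* Take $B_0=\frac12\phi_1+[0,\rho)^N$, which lies in the unit ball. Take any $y^0\in B_0$ and $q^0=(Q,Q_2)$. Since $f^0=0$ on $[0,D)$ and $\lambda_1>0$, we have $\|u_{f^0}(t;y)\|_2\ge\frac12\ge r(t)$ for $y\in B_0$ and $t\le D$. Thus $\Psi_0=0$, and all three properties hold.

*Choice of the next box.* Average over the boxes of level $k+1$ inside $B_k$. At least one of them, $B_{k+1}$, satisfies
$$\sum_{j=k+1}^{k+K-1}2^{j-k-1}\frac{|O_j\cap B_{k+1}|}{|B_{k+1}|}\le\frac{\Psi_k}2\le\frac14.\tag{25}$$

*Choice of the next quantizer.* Choose $y^{k+1}\in B_{k+1}$ outside the null set of Lemma 4 for $f=f^k$ and $t'=t_{k+1}$. Put $\zeta(t)=S(t)(\xi(t)-y^{k+1})$, which is a Lipschitz path in $H_N$.

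If $t\in[t_j,t_{j+1}]$ with $j\le k$, then both $\xi(t)$ and $y^{k+1}$ lie in $B_j$. By (21) and (24),
$$\|\zeta(t)\|_2\le\eta\,r(t)\le\eta\|u_{f^k}(t;y^{k+1})\|_2.$$
Lemma 4 therefore supplies $q^{k+1}$ with
$$q_1^{k+1}\big(c\,u_{f^k}(t;y^{k+1})\big)=Q\big(c\,u_{f^k}(t;\xi(t))\big),\qquad c>0,\quad t\le t_{k+1}.\tag{26}$$

*Verification.* Drive the new quantizer and initial state with $(\mu^k,U^k)$. By (26) and property 1, with $c=1/\mu^k(t)$, the measurement of $u$ on $[0,t_k]$ is unchanged. The measurement of $v$ is unchanged too. Causality gives $U^{k+1}=U^k$ on $[0,t_k]$, and hence
$$f^{k+1}=f^k\quad\text{on }[0,t_k+D]=[0,t_{k+K}].$$

Consequently the sets $O_j$ with $j\le k+K-1$ do not change. Property 1 at stage $k+1$ follows from (26), and property 2 follows from $B_{k+1}\subset B_k$ and $B_k\cap O_k=\emptyset$.

The only term of $\Psi_{k+1}$ not covered by (25) has $j=k+K$. By Lemma 5, applied to $B_{k+1}$ and $f^{k+1}$, it is at most $2^{K-1}2^{-K-1}=\frac14$. This proves property 3 and completes the induction.

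At the last stage, (24) shows that the closed-loop solution for $q^k$ and $(y^k,0)$ satisfies $\|u(T)\|_2\ge\frac12e^{-\sigma T}$. This gives (15). ∎

## V. Extension to Input Quantization

Suppose that the state is quantized as before and that the applied input is now
$$U(t)=\mu(t)\,\bar q\big(\bar U(t)/\mu(t)\big).$$
Here $\bar U$ is the command, and $\mu$ is the same zoom as in the state quantizer. As in [10], assume $\bar q(0)=0$ and $|\bar q(z)-z|\le\Delta$ for $|z|\le M$.

We also assume that the two numbers $\bar q(\pm M)$ are known. In the input-quantization setting of [10], the actuator state is measured exactly, so these numbers could be read from it.

**Theorem 3.** *Under these assumptions, for every $\Delta<M$ there is a controller, using only the tests of Section II-B, such that (10) holds for every admissible state quantizer and every $X_0\in L^2\times L^\infty$.*

*Proof.* Keep the open-loop phase, the test times and the update (9). In round $k$, use the zoom $A_k/(M-\Delta)$ on $(s_k,s_k+D]$ and the zoom (8) on $(s_k+D,s_{k+1}]$. The command is zero outside $(s_k,s_k+h_k)$. This interval lies in the first zoom interval because $h_k\le D$.

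Put $\beta=(M+\Delta)/(M-\Delta)$. The commands $\bar U=\pm M\mu$ produce two known input levels, one in $[A_k,\beta A_k]$ and one in $[-\beta A_k,-A_k]$. Divide $(s_k,s_k+h_k)$ into cells of equal length $\omega$. The input (7) is bounded by $A_k$, so on each cell we can switch once between the two levels and match its integral.

Let $\varrho$ be the difference between the resulting boundary input and the one produced by (7). Then $|\varrho|\le(\beta+1)A_k$, and its primitive starting at $s_k+D$ is bounded by $(\beta+1)A_k\omega$. The state error is zero up to time $s_k+D$, and afterwards it is
$$d(t)=\int_{s_k+D}^tg(t-\theta)\varrho(\theta)\,d\theta.$$
Estimate the part with $t-\theta\le\omega$ directly, and integrate the rest by parts. By (3),
$$\|d(t)\|_2\le C(\beta+1)A_k\,\omega^{1/4},\qquad t\le s_{k+1}.$$
Choose $\omega$ so that this is at most $\varepsilon_kr_k$. Lemma 3 then applies, and the proof of Theorem 1 goes through unchanged. ∎

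For a fixed $\bar q$, a causal controller followed by the input quantizer is again a causal controller. When $\Delta>2\hat M$, Theorem 2 therefore shows that the rate in Theorem 3 is also optimal.

## VI. Conclusions and Future Work

For the delayed reaction-diffusion equation with $2\hat M<\Delta<M$, the best decay exponent that can be guaranteed uniformly over admissible quantizers is $(3\pi/2D)^{2/3}\,t(\ln t)^{2/3}$, up to $O(t(\ln t)^{1/3})$. The leading term depends on the delay, but not on the reaction coefficient or on the coarseness of the quantizer.

The controller relies on exact values of $\lambda$ and $D$, and we claim no robustness to disturbances or model errors. Open questions include the rate attainable under such errors, the coefficient of the second-order term, and the corresponding law in several space dimensions.
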